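\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Dist}{\mathsf{Dist}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\srk}{srk}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\spn}{span}

\title{\bf A complexity dichotomy for $\X$-arability}
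\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derksen, Johnston and Lovitz call a quantum state on $\C^N$ \emph{$\X$-arable} when it is a mixture of pure states from a given algebraic variety $\X$. We ask which varieties make this property hard to test. Our answer involves the degree $D$ of $\X$ and one local invariant, the \emph{Fubini rank} $r$, defined as the slice rank of the cubic term in a generic Taylor expansion of $\X$. For every variety we prove:
\begin{itemize}
\item A structure theorem: each component of $\X$ is swept out by cones that are cut out of its tangent spaces by at most $r$ linear and $r+1$ quadratic equations. A converse holds with quadratic loss.
\item A hardness theorem: after a suitable invertible linear map is applied to $\X$, estimating the distance to the $\X$-arable states to accuracy $1/\poly(N)$ is as hard as the clique problem on $\lfloor (r/48)^{1/4}\rfloor$ vertices.
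\item A non-uniform algorithm: this distance can be estimated to accuracy $\eps$ by Boolean circuits of size $(ND/\eps)^{O((r+1)^5)}$.
\end{itemize}
Suppose that the clique problem on $m$ vertices needs circuits of size $2^{m^{\Omega(1)}}$. It follows that, on any class of varieties that is closed under invertible linear maps and satisfies $\log D\le\poly(r,\log N)$, the distance problem has quasi-polynomial circuits if and only if $r\le\polylog N$. The same dichotomy holds for optimizing a Hermitian operator over $\X$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\H=\C^N$ with $N\ge2$, and let $\X\subseteq\P(\H)$ be a nonempty projective variety, regarded as a set of pure states. Following Derksen, Johnston and Lovitz~\cite{DJL}, a state $\rho$ is \emph{$\X$-arable} if $\rho\in\conv(\X)$. Separability, bounded Schmidt number, biseparability, and bosonic and fermionic separability all arise from suitable choices of $\X$. Two computational problems come with each variety and each accuracy $0<\eps<1/2$:
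\begin{itemize}
\item $\Dist(\X,\eps)$: given a state $\rho$, compute $d_\X(\rho):=\min_{\sigma\in\conv(\X)}\|\rho-\sigma\|_2$ to within $\eps$.
\item $\Opt(\X,\eps)$: given a Hermitian $H$ with $\|H\|\le1$, compute $H_\X^{\downarrow}:=\min_{\psi\psi^*\in\X}\langle\psi,H\psi\rangle$ to within $\eps$.
\end{itemize}
The first is the quantitative form of $\X$-arability. The second includes the approximate verification of $\X$-tanglement witnesses and the estimation of the geometric measure of $\X$-tanglement of a subspace.

The hierarchies of~\cite{DJL} converge for every $\X$, but the cost of these problems has been understood one family at a time. For product states they are NP-hard at inverse polynomial accuracy~\cite{Gur,Gha}, while for two parties they become tractable once one local dimension is fixed (see~\cite{Ioa}). When $\X$ is a quadric, as for two qubits or for two fermions in four modes, $\X$-arability has a closed-form test~\cite{Woo,Uhl,SCK}. This suggests the following question.

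\begin{question}\label{q:main}
For which varieties $\X$ can $\X$-arability be tested efficiently?
\end{question}

The two tractable cases have different explanations. In the first, $\X$ is a family of linear spaces with few parameters. In the second, $\X$ is defined by few quadrics. We show that every variety is either built from these two ingredients or is linearly equivalent to one that encodes the clique problem. This answers Question~\ref{q:main} at the quasi-polynomial scale, under the hypotheses of Corollary~\ref{cor:dichotomy}. We know of no earlier classification that covers arbitrary varieties.

\subsection{The Fubini rank}

Let $\X$ be irreducible of projective dimension $n$. Near a general point, and in generic affine coordinates, $\X$ is a graph over the first $n$ coordinates. Let $c$ be the cubic term in the Taylor series of the next coordinate. Modulo the quadratic term, this is the classical Fubini cubic form of a generic projection of $\X$ to a hypersurface~\cite{IL}. We define the \emph{Fubini rank} $r(\X)$ to be the least codimension of a linear subspace of $\C^n$ on which $c$ vanishes. For reducible $\X$ we take the maximum over the components (see Definition~\ref{def:rank}).

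Although it involves only three derivatives at one point, this number controls the global shape of $\X$.

\begin{theorem}[Structure]\label{thm:structure}
Let $\X$ be irreducible of dimension $n$ and Fubini rank $r$.
\begin{enumerate}
\item For a general point $p\in\X$, the variety $\X$ contains a cone with vertex $p$ that is cut out of the embedded tangent space at $p$ by at most $r$ linear and $r+1$ quadratic equations.
\item Conversely, suppose that a general point of $\X$ lies on a subvariety of $\X$ that is cut out by $t$ quadrics in a linear space of dimension at least $n-s$. Then $r\le s+t^2+3t$.
\end{enumerate}
\end{theorem}

A classical theorem says that a hypersurface of dimension at least two, with nondegenerate second fundamental form and vanishing Fubini cubic, is a quadric~\cite{IL}. Theorem~\ref{thm:structure} is an analogue for cubics of low rank. Its proof is close in spirit to Landsberg's theorems that lines with unexpectedly high contact at a general point lie in the variety~\cite{Lan99,Lan03}.

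\subsection{Hardness for large Fubini rank}

For invertible $g\in\mathrm{End}(\H)$, let $g\X$ be the image of $\X$ under $\psi\mapsto g\psi/\|g\psi\|$. It has the same degree and Fubini rank as $\X$. Let $\omega(G)$ denote the clique number of a graph $G$.

\begin{theorem}[Hardness]\label{thm:hard}
From $N\ge 48m^4$, a graph $G$ on $m$ vertices and an integer $2\le k\le m$, one can compute in time $\poly(N)$ a Hermitian operator $H=H_{G,k}$ on $\C^N$ with $\|H\|\le16$ and the following property. For every variety $\X$ with $r(\X)\ge48m^4$ there is an invertible $g$, independent of $G$ and $k$, such that
\[
\omega(G)<k\ \Longrightarrow\ H^{\downarrow}_{g\X}\ge0,
\qquad\qquad
\omega(G)\ge k\ \Longrightarrow\ H^{\downarrow}_{g\X}\le-\frac1{320m^2}.
\]
Consequently, the clique problem on $m$ vertices has $\poly(N)$-time Turing reductions to both $\Opt(g\X,\eps)$ and $\Dist(g\X,\eps)$, with $\eps=1/\poly(N)$.
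\end{theorem}

Thus the hardness found by Gurvits for product states is present, up to a linear change of coordinates, in every variety of Fubini rank $N^{\Omega(1)}$. No tensor product structure or symmetry is needed.

A state $\rho$ is $\X$-arable exactly when $g\rho g^*/\tr(g\rho g^*)$ is $g\X$-arable, so the map $g$ affects only how accuracy is measured. In particular, $g^*H_{G,k}\,g$ is nonnegative on $\X$ itself if and only if $\omega(G)<k$. We do not bound the condition number of $g$, and $g$ cannot be dropped from the quantitative statement (Example~\ref{ex:cubic}).

\subsection{An algorithm for small Fubini rank}

By the \emph{degree} of a variety we mean the sum of the degrees of its irreducible components.

\begin{theorem}[Algorithm]\label{thm:alg}
Let $\X$ have degree $D$ and Fubini rank $r$. Then $\Opt(\X,\eps)$ and $\Dist(\X,\eps)$ are solved by Boolean circuits of size
\[
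(ND/\eps)^{O((r+1)^5)}.
\]
\end{theorem}

The implied constant is absolute. The variety may be singular or reducible, and its equations may have arbitrary complex coefficients. The circuits depend on $\X$ and $\eps$, and we make no claim about the cost of finding them. Their size is polynomial in $N/\eps$ when $r$ is bounded and $D\le\poly(N)$.

Theorems~\ref{thm:hard} and~\ref{thm:alg} combine as follows.

\begin{cor}[Dichotomy]\label{cor:dichotomy}
Assume that for some $\gamma>0$ and all large $m$, the clique problem on $m$ vertices needs Boolean circuits of size $2^{m^\gamma}$. Let $\mathcal C$ be a class of varieties that is closed under invertible linear maps and on which $\log D\le\poly(r,\log N)$. The following are equivalent, with all bounds uniform over $\X\in\mathcal C$ and $\eps$:
\begin{enumerate}
\item $r(\X)\le\polylog N$.
\item $\Dist(\X,\eps)$ has circuits of size $2^{\polylog(N/\eps)}$.
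\item $\Opt(\X,\eps)$ has circuits of size $2^{\polylog(N/\eps)}$.
\end{enumerate}
\end{cor}

The complexity assumption is a weak non-uniform version of the exponential time hypothesis. The degree condition holds for all varieties of quasi-polynomial degree, and for the standard families in Table~\ref{table}. Some degree condition is necessary (Example~\ref{ex:curve}).

\section{Background and notation}\label{sec:background}

We write $\hat\X\subseteq\H$ for the affine cone over $\X$. The dimension of a projective variety is its projective dimension. For operators, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert--Schmidt norms. The standard basis of $\C^N$ is $\delta_1,\dots,\delta_N$. We use one letter for a form and its symmetric multilinear polarization, so that $Q(v)=Q(v,v)$ and $c(v)=c(v,v,v)$.

The \emph{slice rank} $\srk(c)$ of a cubic form is the least codimension of a linear subspace on which it vanishes. Equivalently, it is the least $r$ for which $c=\sum_{i=1}^r\ell_iQ_i$ with $\ell_i$ linear and $Q_i$ quadratic. The condition $\srk(c)\le r$ is Zariski closed, because Grassmannians are complete.

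\subsection{Generic coordinates}\label{sec:generic}

Let $\X$ be irreducible of degree $D$ and dimension $1\le n\le N-2$. Choose a generic basis
\[
z_0,\quad x=(x_1,\dots,x_n),\quad y,\quad z=(z_1,\dots,z_{N-n-2})
\]
of $\H^*$, and work in the chart $z_0=1$. The forms $z_0,x$ have no common zero on $\X$, and $(z_0,x,y)$ maps $\X$ birationally onto a hypersurface of degree $D$. Let $\X'=\{f(x,y)=0\}\subseteq\C^{n+1}$ be its affine part, with $f$ monic in $y$, and let $f_y=\partial f/\partial y$. On $\X$ we have Kronecker's parametrization
\begin{equation}\label{eq:kronecker}
f_y\,z_i=h_i(x,y),\qquad \deg h_i\le D.
\end{equation}
To see this, let $f_\lambda(x,T)$ be the characteristic polynomial of $y+\lambda z_i$ over $\C(x)$. It is a polynomial in $(\lambda,x,T)$ of degree at most $D$ in $(x,T)$, and $f_0=f$. Now differentiate $f_\lambda(x,y+\lambda z_i)=0$ at $\lambda=0$.

So we may identify the open subsets of $\X$ and $\X'$ on which $z_0=1$ and $f_y\ne0$. Call this smooth affine variety $\X^\circ$. Near $p\in\X^\circ$, it is a holomorphic graph $y=F(x)$, $z=\tilde F(x)$. We identify $T_p\X$ with $\C^n$ by means of $x$, and expand into homogeneous terms:
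\[
F(x(p)+v)=\sum_{k\ge0}F_k(v),\qquad q_p:=F_2,\qquad c_p:=F_3.
\]
The coefficients of each $F_k$ are regular functions of $p\in\X^\circ$. By implicit differentiation, those of $f_y^5q_p$ and $f_y^5c_p$ are polynomials in $(x,y)$ of degree $O(D)$.

\begin{definition}\label{def:rank}
The \emph{Fubini rank} $r(\X)$ is the value of $\srk(c_p)$ for a generic basis and a general point $p$. A point and the whole space have Fubini rank $0$. The Fubini rank of a reducible variety is the maximum over its irreducible components.
\end{definition}

The pairs consisting of a basis and a smooth point at which $x$ is a local coordinate system form an irreducible variety. Hence the generic value exists, and it is the maximum over all such pairs.

We use two more standard facts.

\begin{fact}[see \cite{Hei,Mum}]\label{fact:degree}
Let $V$ be an irreducible affine variety.
\begin{enumerate}
\item If $\Sigma$ is a component of codimension $\sigma$ of the zero set in $V$ of some polynomials of degree at most $d$, then $\deg\Sigma\le d^\sigma\deg V$.
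\item At a general point of $V$, the tangent space is cut out by the differentials of the polynomials of degree at most $\deg V$ that vanish on $V$.
\end{enumerate}
\end{fact}

The first is B\'ezout's inequality, since $\Sigma$ is also a component of the zero set of $\sigma$ generic combinations of the polynomials. The second follows by projecting $V$ generically to hypersurfaces.

\subsection{Algorithmic tools}

Inputs to $\Opt$ and $\Dist$ are given to $O(\log(N/\eps))$ binary digits per entry, which suffices because both quantities are Lipschitz.

\begin{fact}[{Grigoriev--Pasechnik \cite[Theorem 1.2, Remark 1.3]{GP}}, extending Barvinok \cite{Bar}]\label{fact:gp}
Given $t$ equations of degree at most two in $n\ge2$ real variables, with $b$-bit integer coefficients, one can decide solvability in time $n^{O(t)}\poly(b)$. If a solution exists, one can approximate a solution to $b$ bits within the same bound.
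\end{fact}

\begin{fact}[Warren \cite{War}, Pollack--Roy \cite{PR}]\label{fact:signs}
A list of $s$ real polynomials of degree at most $d$ in $\ell$ variables takes at most $(2sd)^{O(\ell)}$ sign patterns in $\{-,0,+\}^s$.
\end{fact}

\begin{fact}[Frank--Wolfe method, see \cite{Jag}]\label{fact:fw}
A convex function with $\Lambda$-Lipschitz gradient, $\Lambda\ge1$, on a compact convex set of diameter $O(1)$ can be minimized to within $\eps$ in $O(\Lambda/\eps)$ iterations. Each iteration needs a point of the set that minimizes the inner product with the current gradient to within $\eps/2$.
\end{fact}

The next reduction is a routine consequence.

\begin{lemma}\label{lem:opt-dist}
$\Opt(\X,\eps)$ reduces in time $\poly(N/\eps)$ to $\Dist(\X,\eps')$ with $\eps'=1/\poly(N/\eps)$. The reduction does not depend on $\X$.
\end{lemma}
\begin{proof}
Let $\Phi(\rho)=\tr(H\rho)+(N/\eps)\,d_\X(\rho)^2$. This function is convex with $(2N/\eps)$-Lipschitz gradient. Since $\tr(H\rho)\ge H_\X^\downarrow-\sqrt N\,d_\X(\rho)$, its minimum over all states lies in $[H_\X^\downarrow-\eps/4,\,H_\X^\downarrow]$. For a suitable $\eta=1/\poly(N/\eps)$, restricting to states whose eigenvalues are all at least $\eta$ changes the minimum by at most $\eps/4$. At such a state, finite differences of step at most $\eta$ in traceless directions evaluate $d_\X$ only on states, and they give the gradient along these directions to any inverse polynomial accuracy. Linear minimization over the restricted set is an eigenvalue problem, so Fact~\ref{fact:fw} applies.
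\end{proof}

\section{Fubini rank and intersections of quadrics}\label{sec:structure}

In this section we prove Theorem~\ref{thm:structure}. It is trivial for a point and for the whole space, so we use the setting of Section~\ref{sec:generic}. The key observation is that a singular point of the cubic term is a singular point of every higher term.

\begin{prop}\label{prop:lines}
For general $p\in\X^\circ$ the following holds. If $v\in\C^n$ is nonzero, $c_p(v,v,\cdot)=0$ and $q_p(v)=0$, then the tangent line to $\X$ at $p$ in the direction $v$ lies in $\X$.
\end{prop}
\begin{proof}
Let $K$ be an algebraic closure of the function field $\C(\X)$. The derivations $\partial_i=\partial/\partial x_i$ extend uniquely to $K$. Regard $F_k=\frac1{k!}(\sum_iv_i\partial_i)^ky$ as an element of $K[v_1,\dots,v_n]$. With $\partial_i$ acting on coefficients, we have
\begin{equation}\label{eq:shift}
\partial_iF_k=\frac{\partial F_{k+1}}{\partial v_i}.
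\end{equation}
Suppose that $k\ge3$ and that the gradient of $F_k$ vanishes at $v\in K^n$. By Euler's identity, $F_k(v)=0$ in $K$. Applying $\partial_i$ and using \eqref{eq:shift} gives
\[
0=(\partial_iF_k)(v)+\sum_j\frac{\partial F_k}{\partial v_j}(v)\,\partial_iv_j=\frac{\partial F_{k+1}}{\partial v_i}(v).
\]
By induction, every $F_k$ with $k\ge3$ vanishes at every point of $K^n$ at which the gradient of $F_3$ vanishes.

By the Nullstellensatz, a power of each such $F_k$ lies in the ideal of $\C(\X)[v]$ generated by the $\partial F_3/\partial v_i$. Finitely many of the $F_k$ generate the ideal $\langle F_3,F_4,\dots\rangle$ of the noetherian ring $\C[\X^\circ][v]$. The finitely many corresponding identities specialize to a dense open set of points $p$. For such $p$, any $v$ as in the statement satisfies $F_k(v)=0$ for all $k\ge2$. Thus $\X'$ contains its tangent line at $p$ in the direction $v$.

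The part of this line in $\X^\circ$ has as its closure in $\X$ an irreducible curve through $p$. The projection $(z_0,x,y)$ has no base point on the curve and maps it birationally onto a line, so the curve has degree one. It is therefore the required tangent line.
\end{proof}

The converse rests on the following lemma, which we use again in Section~\ref{sec:hard}.

\begin{lemma}\label{lem:quadrics}
If a cubic form $c$ vanishes on the common zero set of $t$ quadratic forms, then $\srk(c)\le t^2+t$.
\end{lemma}
\begin{proof}
Collect the quadratic forms into a map $Q$ with values in $\C^t$. Choose a maximal sequence $e_1,\dots,e_k$ such that $Q(e_i,e_j)=0$ for $i\ne j$ and the vectors $Q(e_i)$ are linearly independent. Then $k\le t$, and $L=\{v:Q(e_i,v)=0\text{ for all }i\}$ has codimension at most $t^2$.

Let $v\in L$. By maximality, $Q(v)=-\sum_i\alpha_i^2Q(e_i)$ for some $\alpha_i\in\C$. Hence $Q$, and therefore $c$, vanishes at $v+\sum_i\pm\alpha_ie_i$ for every choice of signs. Averaging over the signs gives
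\[
c(v)+3\sum_i\alpha_i^2\,c(e_i,e_i,v)=0.
\]
So $c$ vanishes on the subspace of $L$ defined by the $k$ equations $c(e_i,e_i,v)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(1) Write $c_p=\sum_{i=1}^r\ell_iQ_i$. The gradient of $c_p$ vanishes wherever all the $\ell_i$ and $Q_i$ do. By Proposition~\ref{prop:lines}, the equations $\ell_i=Q_i=q_p=0$ define a cone contained in $\X$.

(2) Put the general point $p$ at the origin of the chart. The given subvariety has the form $\{v\in L:\lambda_i(v)+Q_i(v)=0,\ i\le t\}$, where $\dim L\ge n-s$, the $\lambda_i$ are linear forms and the $Q_i$ are quadratic forms. It contains the cone
\[
C=\{v\in L:\lambda_i(v)=Q_i(v)=0,\ i\le t\},
\]
of dimension at least $n-s-2t$. Since $C$ is a cone in $\X$ with vertex $p$, it lies in $T_p\X$, and $c_p$ vanishes on it. The span of $C$ has codimension at most $s+2t$ in $T_p\X$, and the $Q_i$ cut $C$ out of its span. Lemma~\ref{lem:quadrics} now gives $\srk(c_p)\le s+2t+t^2+t$.
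\end{proof}

\section{Hardness of $\X$-arability}\label{sec:hard}

To prove Theorem~\ref{thm:hard}, we find a subspace on which $q_p$ vanishes and $c_p$ is a fixed hard cubic, and then magnify $\X$ around $p$.

\subsection{Restricting the cubic form}

Forms of high rank are known to specialize to all forms in few variables~\cite{DES,KZ}. We need a polynomial bound, which follows by combining Brauer's diagonalization method~\cite{Bra} with Lemma~\ref{lem:quadrics}. For $u=(a,b)\in\C^m\oplus\C^{m\times m}$, let
\[
P(u)=\sum_{i,j=1}^ma_ia_jb_{ij}.
\]

\begin{lemma}\label{lem:universal}
Let $q$ be a quadratic form and $c$ a cubic form on $\C^n$, with $\srk(c)\ge48m^4$. There is a linear injection $\iota:\C^{m+m^2}\to\C^n$ with $q\circ\iota=0$ and $c\circ\iota=P$.
\end{lemma}
\begin{proof}
We construct $v_1,\dots,v_{4m^2}$ such that $q(\sum_is_iv_i)=0$ and $c(\sum_is_iv_i)=\sum_is_i^3$ identically in $s$. Suppose that $v_1,\dots,v_j$ have been found, with $0\le j<4m^2$. The equations $q(v_i,v)=0$ and $c(v_i,v_{i'},v)=0$, for $i,i'\le j$, define a subspace $L$ of codimension at most $j(j+3)/2$. Consider the $j+1$ quadratic forms $q(v)$ and $c(v_i,v,v)$ on $L$. If $c$ vanished on their common zero set, Lemma~\ref{lem:quadrics} would give
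\[
\srk(c)\le\tfrac12j(j+3)+(j+1)(j+2)<3(j+1)^2\le48m^4.
\]
So that set contains a vector $v_{j+1}$ with $c(v_{j+1})=1$, and the construction continues. The $v_i$ are linearly independent, because $c(v_j,v_j,\sum_is_iv_i)=s_j$.

The identity
\[
24\,a_ia_jb_{ij}=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(b_{ij}+\sigma a_i+\sigma'a_j)^3
\]
writes $P$ as a sum of $4m^2$ cubes of linear forms $s_i(u)$ with no common zero except $u=0$. Take $\iota(u)=\sum_is_i(u)v_i$.
\end{proof}

\subsection{The reduction}

We encode cliques in the norm of $P$, following Nesterov~\cite{Nes} (see also~\cite{HL}). This uses the Motzkin--Straus theorem~\cite{MS}: if $A$ is the adjacency matrix of $G$, then the maximum of $\sum_{i,j}A_{ij}p_ip_j$ over probability vectors $p$ is $1-1/\omega(G)$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Magnification.} Take a component of $\X$ of Fubini rank at least $48m^4$, and a general point $p$ of it, which lies on no other component. Move $p$ to the origin and subtract the linear part of $F$ from $y$. By Lemma~\ref{lem:universal}, after a linear change of $x$ we may write $x=(u,x')$ with $q_p(u,0)=0$ and $c_p(u,0)=P(u)$. All these changes are linear in homogeneous coordinates. For $\tau>0$, define $g_\tau:\H\to\C^N$ by
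\[
g_\tau=(z_0,\ \tau^{-3}y,\ \tau^{-1}u,\ \tau^{-3}x',\ \tau^{-1/2}z),
\]
and name the standard coordinates of $\C^N$ by $(z_0,y,u,x',z)$ as well.

The preimage of a fixed bounded subset of the chart $z_0=1$ shrinks to $p$ as $\tau\to0$. So on that subset, for small $\tau$, the variety $g_\tau\X$ is exactly the graph
\begin{equation}\label{eq:zoom}
y=\tau^{-3}F(\tau u,\tau^3x')=P(u)+O(\tau),\qquad
z=\tau^{-1/2}\tilde F(\tau u,\tau^3x')=O(\tau^{1/2}).
\end{equation}

\emph{The Hermitian form.} Given $G$, let
\[
\|u\|_G^2=\|a\|^2+\sum_{i,j}\frac{|b_{ij}|^2}{1+A_{ij}},\qquad
h_G=\|u\|_G^2+\|x'\|^2+\|z\|^2+8|y-z_0|^2.
\]
The coordinates $x'$ and $z$ enter in the same way, so $h_G$ depends only on $G$ and $N$. Let $\mu_\tau(G)$ be the minimum of $h_G$ on the part of $g_\tau\X$ in the chart $z_0=1$. The sublevel sets of $h_G$ in this chart are bounded, and $\mu_\tau(G)\le8$. Hence \eqref{eq:zoom} gives
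\begin{equation}\label{eq:limit}
\lim_{\tau\to0}\mu_\tau(G)=\min_u\big(\|u\|_G^2+8|P(u)-1|^2\big).
\end{equation}
Write $\omega=\omega(G)$. By Cauchy--Schwarz in $b$ and Motzkin--Straus in $a$,
\[
\max_{\|u\|_G=1}|P(u)|^2=\Big(2-\frac1\omega\Big)\max_{0\le\alpha\le1}\alpha^2(1-\alpha)=\frac4{27}\Big(2-\frac1\omega\Big).
\]
Therefore the limit \eqref{eq:limit} equals
\[
\varphi_\omega:=\min_{s\ge0}\big(\kappa_\omega s^{2/3}+8(1-s)^2\big),\qquad\text{where }\kappa_\omega=\Big(\frac{27}{4(2-1/\omega)}\Big)^{1/3}\in\Big(\frac32,2\Big).
\]

\emph{The gap.} Taking $s=1$ shows that $\varphi_\omega<2$, so every minimizer has $s>1/2$. The derivative of $\kappa_\omega$ with respect to $1/\omega$ is at least $1/4$. Hence, for $2\le k\le m$,
\[
\varphi_{k-1}-\varphi_k\ge\tfrac12(\kappa_{k-1}-\kappa_k)\ge\frac1{8m^2}.
\]
Compute a rational number $\theta_k$ with $\varphi_k+\frac1{20m^2}\le\theta_k\le\varphi_{k-1}-\frac1{20m^2}$, and let $H_{G,k}$ be the operator of the form $h_G-\theta_k|z_0|^2$. Its spectrum lies in $[-2,16]$. There are finitely many graphs on $m$ vertices, so we can fix $\tau$ such that $|\mu_\tau(G)-\varphi_{\omega(G)}|\le\frac1{40m^2}$ for all of them. Let $g=g_\tau$.

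If $\omega(G)<k$, then $\mu_\tau(G)>\theta_k$. The form is then nonnegative on the part of $g\X$ with $z_0\ne0$, and it is plainly nonnegative when $z_0=0$.

If $\omega(G)\ge k$, then some $\psi\in g\hat\X$ with $z_0=1$ has $h_G(\psi)\le\theta_k-\frac1{40m^2}$. Since $h_G(\psi)<2$, we have $\|\psi\|^2\le1+(3/2)^2+4<8$. Normalizing $\psi$ gives the bound $-1/(320m^2)$.

This proves the reduction to $\Opt$. The reduction to $\Dist$ follows from Lemma~\ref{lem:opt-dist}.
\end{proof}

\section{Optimizing over a variety of small Fubini rank}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. Throughout, $t=2r+1$. Fact~\ref{fact:gp} handles an intersection of $t$ rational quadrics, and Theorem~\ref{thm:structure} sweeps out $\X$ by intersections of $t$ complex quadrics in linear spaces. Two difficulties remain. The family has too many parameters, and its members may be so badly conditioned that rounding their equations changes them completely. We address these in turn.

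\subsection{A family with few parameters}

\begin{prop}\label{prop:family}
Let $\X$ be irreducible of degree $D$, dimension $1\le n\le N-2$ and Fubini rank at most $r$. There are $N\times N$ matrices $A_w$ and quadratic maps $Q_w:\H\to\C^t$, whose coefficients are polynomials of degree $(2D)^{O(t)}$ in at most $3t$ complex parameters $w$, with the following property. Let
\[
Y_w=\{\psi\in\H:A_w\psi=0,\ Q_w(\psi)=0\}.
\]
Then the union of those $Y_w$ that are contained in $\hat\X$ is dense in $\hat\X$ for the Euclidean topology.
\end{prop}
\begin{proof}
\emph{A subspace on which $c_p$ vanishes.} Consider the subset of $\X'\times\C^n$ defined by $f_y^5\,c_p(v,v,\cdot)=0$. Its fibre over a general $p$ contains the common zero set of $r$ linear and $r$ quadratic forms. So it has an irreducible component $\Sigma$ that dominates $\X'$ and has codimension $\sigma\le2r$. By Fact~\ref{fact:degree}(1), $\deg\Sigma\le(2D)^{O(t)}$.

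At a general $w=(p,v)\in\Sigma$, the map $\Sigma\to\X'$ is smooth. Its fibre is then smooth at $v$, with a tangent space $T_w\subseteq\C^n$ of codimension $\sigma$. By Fact~\ref{fact:degree}(2), for general $w$ the space $T_w$ is cut out by the $v$-differentials of $\sigma$ fixed polynomials of degree at most $\deg\Sigma$.

The cubic $c_p$ vanishes on $T_w$, by the tangent space argument of~\cite{CM,AKZ}. Indeed, given $u\in T_w$, take a holomorphic curve $v(s)$ in the fibre with $v(0)=v$ and $v'(0)=u$. Differentiating $c_p(v(s),v(s),\cdot)=0$ once and twice gives
\[
c_p(v,u,\cdot)=0,\qquad c_p(u,u,\cdot)+c_p(v,v''(0),\cdot)=0.
\]
Evaluating the second identity at $u$ and using the first gives $c_p(u)=0$.

\emph{The family.} Fix vectors $d_1,\dots,d_\sigma$ that span a complement of $T_w$ for general $w$. Let $\Sigma^\circ$ be a dense open subset of $\Sigma$ on which the preceding statements and Proposition~\ref{prop:lines} hold. Let $\hat T_p\subseteq\H$ be the tangent space of $\hat\X$ at $p$, which has dimension $n+1$. For $w\in\Sigma^\circ$, let $Y_w$ be the set of $\psi\in\hat T_p$ for which $u=x(\psi)-z_0(\psi)x(p)$ satisfies
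\begin{equation}\label{eq:Yw}
u\in T_w,\qquad q_p(u)=0,\qquad c_p(d_i,u,u)=0\quad(1\le i\le\sigma).
\end{equation}
Since $c_p$ vanishes on $T_w$, these conditions imply $c_p(u,u,\cdot)=0$. So $Y_w\subseteq\hat\X$ by Proposition~\ref{prop:lines}. Also, $Y_w$ contains the line $\C p$.

The equations of $\hat T_p$ are obtained by differentiating $f=0$ and \eqref{eq:kronecker}. After clearing powers of $f_y$, the set $Y_w$ is defined by fewer than $N$ linear equations and at most $t$ quadratic equations, whose coefficients are polynomials of degree $(2D)^{O(t)}$ in $w\in\C^{2n+1}$.

\emph{Reducing the number of parameters.} The spaces $\hat T_p$ form a vector bundle over $\Sigma^\circ$, of total dimension $(2n-\sigma)+(n+1)$. Inside it, the set $\{(w,\psi):\psi\in Y_w\}$ is defined by the $2\sigma+1$ equations \eqref{eq:Yw}. Choose an irreducible component containing all the pairs $(w,\lambda p)$. This component dominates $\hat\X$, which has dimension $n+1$. So for general $\psi\in\hat\X$ the set
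\[
W_\psi=\{w\in\Sigma^\circ:\psi\in Y_w\}
\]
is nonempty and has codimension at most $3\sigma+2$ in $\C^{2n+1}$.

A general affine subspace $\Lambda$ of dimension $\min(3\sigma+2,\,2n+1)\le3t$ therefore meets $W_\psi$. The pairs $(\Lambda,\psi)$ with $\Lambda\cap W_\psi\ne\emptyset$ form a dense constructible set. Hence one $\Lambda$ works for all $\psi$ in a nonempty Zariski open subset of $\hat\X$, and such a subset is dense for the Euclidean topology. Restrict the family to this $\Lambda$.
\end{proof}

\subsection{A well-conditioned normal form for few quadrics}

We next show that each point of an intersection of few quadrics lies on a subvariety defined by equations $\alpha_j^2+\beta_j(\xi)=0$ with bounded coefficients. Such equations are stable under rounding. The subvariety will be specified by few additional parameters.

We use the following form of pivoting. Among any finite list of vectors, choose a basis of their span with maximal volume. By Cramer's rule, every vector in the list is a combination of the chosen ones with coefficients of modulus at most $1$.

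In particular, let $M\subseteq\C^N$ be a subspace of codimension $k$, and apply this to the images of the $\delta_i$ in $\C^N/M$. We obtain a set of $k$ coordinates, spanning a complement of $M$, and decompositions
\begin{equation}\label{eq:pivot}
\delta_i=a_i+b_i,\qquad b_i\in M,
\end{equation}
in which every $a_i$ is supported on those coordinates. All entries of $a_i$ and $b_i$ have modulus at most $1$, and $b_i$ has at most $k+1$ nonzero entries. Every $x\in M$ satisfies $x=\sum_ix_ib_i$.

\begin{prop}\label{prop:normal}
Let $Q:\C^N\to\C^t$ be a homogeneous quadratic map and let $\psi$ be a unit vector with $Q(\psi)=0$. There are a set $J\subseteq[N]$ of size $O(t^3)$ and vectors $a,e_1,\dots,e_k$, with $k\le t$, that have the following properties. Write
\[
L_J=\{x\in\C^N:Q(\delta_i,x)=0\text{ for all }i\in J\}.
\]
\begin{enumerate}
\item The vectors $a,e_1,\dots,e_k$ have norm at most $2N$, and they have $O(t^4)$ nonzero entries in total.
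\item We have $\psi-a\in L_J$, and $Q(e_1),\dots,Q(e_k)$ are linearly independent.
\item For all $\alpha\in\C^k$, $\lambda\in\C$ and $x\in L_J$,
\[
Q\Big(\sum_j\alpha_je_j+\lambda a+x\Big)=\sum_j\big(\alpha_j^2+\beta_j(\lambda,x)\big)\,Q(e_j),
\]
where the $\beta_j$ are quadratic forms with $|\beta_j(\lambda,x)|\le N^{O(t)}(|\lambda|^2+\|x\|^2)$.
\end{enumerate}
\end{prop}

The bounds do not depend on $Q$.

\begin{proof}
\emph{Choosing the $e_j$.} We make the construction in Lemma~\ref{lem:quadrics} greedy. Given $e_1,\dots,e_{j-1}$, let
\[
M_j=\{x:Q(\psi,x)=Q(e_1,x)=\dots=Q(e_{j-1},x)=0\},
\]
and let $|\cdot|_j$ be the distance in $\C^t$ to $\spn\{Q(e_1),\dots,Q(e_{j-1})\}$. Apply \eqref{eq:pivot} to $M_j$. Among the vectors $b_i$ and $b_i+b_{i'}$, choose $e$ to maximize $|Q(e)|_j$, and call the maximum $d_j$. By polarization, $|Q(b_i,b_{i'})|_j\le\frac32d_j$. Hence
\begin{equation}\label{eq:greedy}
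|Q(x)|_j\le2Nd_j\|x\|^2\qquad(x\in M_j).
\end{equation}
If $d_j>0$, set $e_j=e$ and continue. If $d_j=0$, stop and set $k=j-1$ and $M=M_j$.

The vectors $Q(e_j)$ are independent, so $k\le t$ and $M$ has codimension at most $t(t+1)$. Each $e_j$ has $O(t^2)$ nonzero entries and $\|e_j\|^2\le4N$. By construction, $Q(\psi,e_j)=0$, and $Q(e_i,e_j)=0$ for $i\ne j$.

Let $x\in M$. By \eqref{eq:greedy} at the last step, $Q(x)=\sum_j\gamma_jQ(e_j)$ for some scalars $\gamma_j$. Both $x$ and the $e_i$ with $i>j$ lie in $M_j$, so
\[
|\gamma_j|\,d_j\le|Q(x)|_j+\sum_{i>j}|\gamma_i|\,|Q(e_i)|_j\le2Nd_j\Big(\|x\|^2+4N\sum_{i>j}|\gamma_i|\Big).
\]
Downward induction on $j$ gives $|\gamma_j|\le N^{O(t)}\|x\|^2$.

\emph{Choosing $J$.} The subspace $M$ depends on all the coordinates of $\psi$, so we replace it by one with a short description. Extend the $Q(e_j)$ to a basis of $\C^t$, and let $S_1,\dots,S_t$ be the symmetric matrices of the components of $Q$ in this basis. Let $\Pi$ be the orthogonal projection onto $M$, and let $S_j'=\Pi^{\mathsf T}S_j\Pi$. By the last paragraph and polarization,
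\begin{equation}\label{eq:Sprime}
\|S_j'\|\le N^{O(t)}\quad(j\le k),\qquad\qquad S_j'=0\quad(j>k).
\end{equation}
The matrix $S_j-S_j'$ has rank at most $2t(t+1)$. By pivoting, it has a set $J_j$ of at most that many rows, of which every row is a combination with coefficients of modulus at most $1$. Let $J$ be the union of the sets $J_j$ and the supports of the $e_j$. Then $|J|=O(t^3)$.

Let $x\in L_J$. The entries of $S_jx$ indexed by $J_j$ vanish, so those entries of $(S_j-S_j')x$ have modulus at most $\|S_j'\|\|x\|$. Every entry of $(S_j-S'_j)x$ then has modulus at most $N\|S_j'\|\|x\|$, and therefore
\begin{equation}\label{eq:Sx}
\|S_jx\|\le2N^2\|S_j'\|\,\|x\|\qquad(x\in L_J).
\end{equation}

\emph{Choosing $a$.} The space $L_J$ has codimension $O(t^4)$. By \eqref{eq:pivot}, we can write $\psi=a+x_0$, where $x_0\in L_J$, the vector $a$ has $O(t^4)$ nonzero entries, and $\|a\|\le N$. This proves (1) and (2).

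Since $Q(\psi)=0$, we have $a^{\mathsf T}S_ja=-(2a+x_0)^{\mathsf T}S_jx_0$. Together with \eqref{eq:Sx}, this gives
\[
\big|(\lambda a+x)^{\mathsf T}S_j(\lambda a+x)\big|\le N^{O(1)}\|S_j'\|\,(|\lambda|^2+\|x\|^2)\qquad(x\in L_J).
\]
Let $\beta_j(\lambda,x)$ be the form inside the absolute value. By \eqref{eq:Sprime}, it vanishes for $j>k$ and obeys the required bound for $j\le k$. Finally, $Q(e_j,x)=0$ for $x\in L_J$, because $e_j$ is supported on $J$. It follows that $Q(e_j,a)=Q(e_j,\psi)=0$ as well, and (3) holds.
\end{proof}

\subsection{Approximating $\X$ by rational pieces}

Fix an integer $R=N^{O(t)}$, large enough for the bounds below. A \emph{model} consists of an integer $k\le t$, linear maps $E:\C^k\to\H$ and $B:\C^{N+1}\to\H$, and quadratic forms $\beta_1,\dots,\beta_k$ on $\C^{N+1}$. Its \emph{piece} is the compact set
\[
\{E\alpha+B\xi:\ \|\xi\|\le R,\ \ \alpha_j^2+\beta_j(\xi)=0\text{ for }1\le j\le k\}.
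\]

\begin{prop}\label{prop:net}
Let $\X$ be any variety of degree $D$ and Fubini rank $r$, and let $0<\delta<1/2$. There is a list of $(ND/\delta)^{O(t^5)}$ models, whose coefficients have dyadic real and imaginary parts with $O(t\log N+\log(1/\delta))$ bits, such that the union $Z$ of their pieces satisfies:
\begin{enumerate}
\item Every unit vector in $\hat\X$ is within $\delta$ of $Z$.
\item Every vector in $Z$ is within $\delta$ of $\hat\X$.
\end{enumerate}
\end{prop}
\begin{proof}
There are at most $D$ components, and we treat them separately. A point or the whole space needs only one model, with $k=0$. So assume that Proposition~\ref{prop:family} applies. Note that $t\le2N$.

\emph{Exact models.} Let $\psi$ be a unit vector in some $Y_w\subseteq\hat\X$. Such vectors are dense among the unit vectors of $\hat\X$. Let $\Pi_w$ be the orthogonal projection onto $\ker A_w$, and apply Proposition~\ref{prop:normal} to $\psi$ and $Q=Q_w\circ\Pi_w$. Let $\Pi_J$ be the orthogonal projection onto $L_J$. For $\xi=(\lambda,x)\in\C\oplus\C^N$, form the model
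\begin{equation}\label{eq:model}
E\alpha=\Pi_w\sum_j\alpha_je_j,\qquad B\xi=\Pi_w(\lambda a+\Pi_Jx),\qquad \xi\mapsto\beta_j(\lambda,\Pi_Jx).
\end{equation}
Its coefficients have modulus at most $R$. Its piece lies in $Y_w$, and it contains $\psi$: take $\alpha=0$ and $\xi=(1,\psi-a)$.

\emph{Rounding.} Round the real and imaginary parts of all coefficients down to multiples of a small $\eta$. For $\|\xi\|\le R$, this changes $\beta_j(\xi)$ by at most $(NR)^{O(1)}\eta$. For complex numbers $\alpha,\alpha'$ we have
\[
\min(|\alpha-\alpha'|,\,|\alpha+\alpha'|)\le|\alpha^2-\alpha'^2|^{1/2}.
\]
So the piece moves by at most $(NR)^{O(1)}\sqrt\eta$ in Hausdorff distance. Choose a power of two $\eta=\delta^2/N^{O(t)}$ that makes this at most $\delta/2$. The set of all rounded models then satisfies (1) and (2), and it remains to count them.

\emph{Counting.} Fix the following discrete data: the number $k$, the set $J$, the supports of $a$ and the $e_j$, the ranks of $\Pi_w$ and $\Pi_J$, and $k$ coordinates of $\C^t$ on which the $Q(e_j)$ are independent. There are $N^{O(t^4)}$ choices.

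The model \eqref{eq:model} is now determined by $O(t^4)$ real parameters, namely the real and imaginary parts of $w$ and of the nonzero entries of $a$ and the $e_j$. We claim that its coefficients are fixed rational functions of these parameters, of degree $(ND)^{O(t)}$, with denominators that do not vanish at the parameter values that occur. Indeed, if a matrix $A$ has a kernel of known dimension $d$, then the orthogonal projection onto that kernel is
\[
\chi(A^*A)/\chi(0),\qquad\text{where }\chi(s)=s^{-d}\det(s-A^*A).
\]
This gives $\Pi_w$ and then $\Pi_J$. The $\beta_j$ are then given by Cramer's rule. Each of these boundedly many steps multiplies the degree by at most $N^{O(1)}$, which proves the claim.

The rounded model is determined by comparing $N^{O(1)}$ real rational functions with the $O(R/\eta)$ multiples of $\eta$ in $[-R,R]$. It is therefore determined by the signs of $N^{O(t)}/\delta^2$ polynomials of degree $(ND)^{O(t)}$ in $O(t^4)$ variables. By Fact~\ref{fact:signs}, there are at most $(ND/\delta)^{O(t^5)}$ outcomes.
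\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\delta$ be a power of two that is a small constant multiple of $\eps$, and hard-wire the list from Proposition~\ref{prop:net} into the circuit. The set
\[
Z_1=\{\psi\in Z:1-\delta\le\|\psi\|\le1+\delta\}
\]
is within Hausdorff distance $3\delta$ of the set of unit vectors in $\hat\X$.

For one model and a rational threshold $\theta$, consider whether its piece contains a point $\psi\in Z_1$ with $\langle\psi,H\psi\rangle\le\theta$. This is a system of at most $2t$ quadratic equations and four quadratic inequalities in $O(N)$ real variables. Squared slack variables turn the inequalities into equations, and Fact~\ref{fact:gp} solves the system in time $N^{O(t)}\polylog(1/\delta)$. Going through the list and bisecting on $\theta$ gives $H_\X^\downarrow$ to within $O(\delta)$, together with an approximate minimizer. This solves $\Opt(\X,\eps)$.

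The same procedure minimizes linear functions over $\conv\{\psi\psi^*:\psi\in Z_1\}$, which is within Hausdorff distance $O(\delta)$ of $\conv(\X)$. By Fact~\ref{fact:fw}, $O(\delta^{-2})$ calls to it minimize $\sigma\mapsto\|\rho-\sigma\|_2^2$ over this set to within $\delta^2$. This solves $\Dist(\X,\eps)$. The total size is $(ND/\eps)^{O(t^5)}$.
\end{proof}

\section{The dichotomy}\label{sec:dichotomy}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If (1) holds, then $\log D\le\polylog N$, and Theorem~\ref{thm:alg} gives (2) and (3).

Conversely, assume (2) or (3). Let $\X\in\mathcal C$ and $m=\lfloor(r(\X)/48)^{1/4}\rfloor$. If $m\ge2$, then the variety $g\X$ from Theorem~\ref{thm:hard} belongs to $\mathcal C$. So the clique problem on $m$ vertices has circuits of size $2^{\polylog N}$. By assumption, either $m$ is below a fixed constant or $m^\gamma\le\polylog N$. In both cases (1) holds.
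\end{proof}

\subsection{Examples}

Theorem~\ref{thm:structure} often determines the Fubini rank up to a constant factor without any Taylor expansion. Let $\X$ be irreducible. Let $\ell$ be the codimension in $T_p\X$ of the cone of lines in $\X$ through a general point $p$, taken to be $\{0\}$ if there are none. Suppose also that $p$ lies on a linear subspace of codimension $s$ in $\X$. Then
\begin{equation}\label{eq:sandwich}
(\ell-1)/2\le r(\X)\le s.
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
$\X$ & $s$ & $\ell$\\
\hline\hline
Product states in $\C^{n_1}\otimes\dots\otimes\C^{n_m}$, $n_m$ largest & $\sum_{i<m}(n_i-1)$ & $s$\\
\hline
Schmidt rank $\le k$ in $\C^{n_1}\otimes\C^{n_2}$, $k<n_1\le n_2$ & $k(n_1-k)$ & $s$\\
\hline
Bosonic product states in $S^m(\C^n)$, $m\ge2$ & $n-1$ & $s$\\
\hline
Fermionic product states in $\Lambda^m(\C^n)$, $2\le m\le n/2$ & $(m-1)(n-m)$ & $s-(m-1)$\\
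\hline
\end{tabular}
\caption{The parameters in \eqref{eq:sandwich}. In every row $r+1=\Theta(s+1)$, and the standard degree formulas give $D\le N^{2s}$. So these varieties and their images under invertible linear maps satisfy the degree condition of Corollary~\ref{cor:dichotomy}.}\label{table}
\end{table}

\begin{example}[Product states]
A line of product states varies only one tensor factor, and varying the largest factor gives a linear space. The bosonic variety contains no lines. In the fermionic variety, the directions of lines are the rank-one elements of the tangent space $\C^{m\times(n-m)}$, and varying one particle gives a linear space of dimension $n-m$. These facts give the first, third and fourth rows of Table~\ref{table}.
\end{example}

\begin{example}[Schmidt rank]
Fixing the column space of an $n_1\times n_2$ matrix of rank $k$ gives a linear space of codimension $k(n_1-k)$ in $\X$. At the point $\left(\begin{smallmatrix}I_k&0\\0&0\end{smallmatrix}\right)$, a tangent vector $\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$ is the direction of a line in $\X$ exactly when $CA^iB=0$ for all $i\ge0$. This means that some $A$-invariant subspace contains the image of $B$ and lies in the kernel of $C$. The triples that admit such a subspace of dimension $j$ have codimension at least
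\[
(k-j)(n_2-k)+j(n_1-k)\ge k(n_1-k).
\]
This gives the second row. In the first two rows, $s+1$ equals the worst-case degree of the Nullstellensatz hierarchy found in~\cite{DJL}.
\end{example}

\begin{example}[Few quadrics]
An irreducible intersection of $t$ quadrics has $r\le t^2+3t$ and $D\le2^t$. More generally, suppose that $\X$ has polynomial degree and satisfies the hypothesis of Theorem~\ref{thm:structure}(2) with bounded $s$ and $t$. Then both problems have circuits of size $\poly(N/\eps)$. No assumption is needed on how the subvarieties vary from point to point.
\end{example}

The last two examples explain the hypotheses on the class $\mathcal C$.

\begin{example}[The linear map is needed]\label{ex:cubic}
For $\tau\ne0$, consider the cubic hypersurface $yz_0^2=\tau\sum_{i=1}^nx_i^3$. The form $\sum_ix_i^3$ is singular only at the origin, so its slice rank is at least $n/2$. Hence $r\ge n/2$, and Theorem~\ref{thm:hard} applies even though the degree is $3$. These hypersurfaces are all linearly equivalent. As $\tau\to0$ they converge to a union of two hyperplanes. So for fixed $\eps$ and small enough $\tau$, two eigenvalue computations solve $\Opt(\X,\eps)$.
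\end{example}

\begin{example}[The degree is needed]\label{ex:curve}
Every curve has $r\le1$. List the vectors in $\{\pm1\}^m$ as $\psi_1,\dots,\psi_{2^m}$, and consider the rational curve in $\P(\C\oplus\C^m)$ given by
\[
u\longmapsto\Big(1,\ \tau\sum_j\frac{\psi_j}{u-j}\Big).
\]
Its degree is at most $2^m$. As $\tau\to0$, it converges to the union of the lines joining $(1,0)$ to the points $(0,\psi_j)$. If $L$ is the Laplacian of a graph on $m$ vertices, then minimizing $0\oplus(-L)$ over the curve to accuracy $1/\poly(m)$ determines the maximum cut. So, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the factor $D$ cannot be removed from Theorem~\ref{thm:alg}, even for irreducible curves. A physical example is the finite set of stabilizer states, for which $r=0$ and $D=N^{\Theta(\log N)}$. Optimization over this set encodes 3-SAT on $\Theta(\log^2N)$ variables~\cite{LEO}.
\end{example}

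\end{document}
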